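# Orbit Width of Automorphism Groups and the Complexity of Exact Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which permutation groups make exact inference easy in every graphical model that they preserve. For an arbitrary group $G$ acting on $N$ variables, we define the *orbit width* $w_s(G)$. It depends on the stabilizers of at most $s$ variables and is computable in polynomial time for fixed $s$. For $G$-invariant models with factors of fixed arity $k$ and a fixed number of states, we compute the partition function, the marginals and a MAP assignment under arbitrary single-variable evidence. Up to a polynomial in the input length, the running time is $N^{2^{O(\log^6 w)}}$, where $w=w_s(G)$ and $s=O(k)$. Conversely, when $w$ is large, $G$-invariant models of arity $s+5$ with evidence can count the 3-colorings of any graph on $w^{\Omega(1)}$ vertices. Taking all fixed arities together, and assuming a non-uniform exponential time hypothesis, the widths and $\log N$ therefore determine the logarithm of the running time up to a quasi-polynomial. Even without evidence, efficiently constructible groups of polynomially large width admit no quasi-polynomial algorithm unless EXP = NEXP. The upper bound rests on a structure theorem for finite permutation groups, whose proof uses the classification of finite simple groups.

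## 1 Introduction

Exact inference becomes feasible when a graphical model has low treewidth, and for algorithms that rely only on the graph this is essentially the whole story [8]. Lifted inference relies on a different resource, symmetry, and can solve models whose graphs are complete. Bui, Huynh and Riedel [6] identified this resource with a permutation group, the *lifting group* of the model, and showed that its orbits shrink convex variational problems.

For groups, we know of no counterpart of the treewidth characterization. Exact inference is efficient when the configurations fall into few orbits [6, 15, 21], and exchangeable models remain tractable under distinct soft evidence on every variable [5]. But counting configuration orbits does not settle the question: an exchangeable collection of exchangeable blocks has superpolynomially many, and is still easy. The familiar lower bounds concern one family of groups, those that rename the constants of a relational model [3, 17, 24]. Other tractable classes, such as two-variable logic and its extensions [22, 23], also restrict the form of the factors.

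In this work we consider every finite permutation group and all bounded-arity models that it preserves. We show that there are only two obstructions to exact lifting, each visible after a bounded number of variables have been fixed. Either many orbits of variables remain, or some two variables together narrow down a third far more than either does alone, as a row and a column do in a grid. The orbit width is the size of the largest obstruction. Each obstruction can simulate arbitrary computations of polynomially related size, and when both are small, a single algorithm solves every invariant model.

The paper has three parts. The first proves a structure theorem: a group of small orbit width has a canonical hierarchy of clusters, and few classes of tuples can be told apart across the cuts of this hierarchy. Our second obstruction is a quantitative, finite version of a condition in Baldwin and Shelah's theory of monadic stability [2]. Lachlan [19] and Braunfeld [4] studied the corresponding $\omega$-categorical structures, and Cherlin and Hrushovski [9] classified finite structures with a *bounded* number of orbits on 4-tuples. Those results are qualitative. Here the width may grow with $N$, and the bound is quasi-polynomial in the width and independent of $N$.

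The second part turns the hierarchy into an algorithm. This step is a histogram dynamic program of the kind used for clique-width [10].

The third part proves the converse, with and without evidence. For the evidence-free case we follow Jaeger [17] in using an exponential-time complexity assumption. The two directions do not match exactly: their exponents differ by a quasi-polynomial, and the hard models have a larger constant arity and more states than the models whose algorithm uses the same $w_s$.

## 2 Background on Groups and Orbit Entropy

Logarithms are to base 2. A group $H$ of permutations of a finite set $V$ also acts on tuples and on subsets. For any such object $x$, we write $x^H$ for its orbit and $H_x$ for its stabilizer. Tuples are stabilized pointwise and sets setwise. Following Chan and Yeung [7], we treat logarithms of orbit sizes as entropies:

$$h(x)=\log|x^H|,\qquad h(x\mid y)=h(xy)-h(y)=\log|x^{H_y}|,\qquad I(x;y\mid z)=h(x\mid z)-h(x\mid yz).$$

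The quantity $I$ is nonnegative, is symmetric in $x,y$, and obeys the chain rule. The orbit $x^{H_y}$ fills a fraction $2^{-I(x;y)}$ of $x^H$. Hence, if $H_y$ has at most $w$ orbits on $x^H$, then

$$\min_{x'\in x^H}I(x';y)\le\log w,\qquad \Pr_{x'\in x^H}\big[I(x';y)>t\big]\le w2^{-t}. \tag{1}$$

We need two standard consequences of the classification of finite simple groups. For a nonabelian simple group $T$, let $\mu(T)$ be the least degree of a nontrivial permutation action.

**Lemma 1.** *There is an absolute integer $C_0$ such that every nonabelian finite simple group $T$ has a nonidentity element whose orbit under $\mathrm{Aut}(T)$ has size at most $\mu(T)^{C_0}$.*

*Proof.* Finitely many groups can be absorbed into $C_0$. For alternating groups take a 3-cycle. If $T$ has Lie type, with rank $\ell$ and field parameter $Q$, then $\mu(T)\ge Q^{\Omega(\ell)}$ [20] and $|\mathrm{Out}(T)|\le Q^{O(\ell)}$ [18]. Exceptional groups have order $Q^{O(1)}$. In a classical group, a long root element and all its conjugates are represented by matrices $1+X$ with $\mathrm{rank}\,X\le2$, and there are $Q^{O(\ell)}$ such matrices. ∎

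**Lemma 2.** *A group of order at most $2^\beta$, where $\beta\ge2$, has a chain of $O(\log^2\beta)$ normal subgroups, from the trivial group to the whole group, in which each factor is abelian or a direct product of nonabelian simple groups.*

*Proof.* The solvable radical has derived length $O(\log\beta)$ [12]. Modulo the radical, the socle is a product of $m\le\beta$ nonabelian simple groups and has trivial centralizer. Outer automorphism groups of simple groups are solvable, so the nonabelian composition factors above this socle are those of a subgroup of $S_m$. Each has order divisible by 4, and $2^m$ does not divide $m!$. There are thus at most $m/2$ of them. Repeating the construction in the quotient terminates after $O(\log\beta)$ rounds. ∎

The lower bounds use two further results.

- **Short subdivisions** (Dvořák [11]). For each $\varepsilon\in(0,1]$ there are $\gamma>0$ and $\ell_0$ with the following property. For large $n$, every $n$-vertex graph of minimum degree at least $n^\varepsilon$ contains a subdivision of a complete graph on at least $n^\gamma$ vertices, in which every edge becomes a path of length at most $\ell_0$.
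- **Tiling** (Gottesman and Irani [13]). There are a fixed finite set of tiles, fixed horizontal and vertical compatibility rules, and a fixed corner tile for which the following problem is NEXP-complete. Given $n$ in binary, decide whether the $n\times n$ square has a valid tiling with the corner tile in its four corners. We call this instance $\mathrm{TILE}(n)$.

## 3 Orbit Width of the Lifting Group

### 3.1 Invariant Models

Let $V$ index $N$ variables with states in a set $\mathcal X$ of size $q$, and let $G$ be a permutation group on $V$, given by generators.

**Definition 1.** A *$(k,q)$-model* assigns a nonnegative rational factor $\psi_S:\mathcal X^S\to\mathbb Q$ to each $S\subseteq V$ with $|S|\le k$. For a tuple $a$ of distinct variables, $\psi_a$ denotes the corresponding table with its arguments in the order $a$. The model is *$G$-invariant* if $\psi_{ga}=\psi_a$ for all $g\in G$ and all $a$.

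*Evidence* is an arbitrary family of nonnegative rational functions $e_v$ on $\mathcal X$, and need not be invariant. It is *hard* if each $e_v$ is the constant 1 or the indicator of one state. A configuration $\sigma\in\mathcal X^V$ has weight

$$W(\sigma)=\prod_S\psi_S(\sigma_S)\prod_ve_v(\sigma_v).$$

*Inference* means computing $Z=\sum_\sigma W(\sigma)$, the single-variable marginals when $Z>0$, and a configuration of maximum weight (MAP).

Consider an exponential family as in [6], with constant base density and features of arity at most $k$. Grouping its features by scope gives factors that are invariant under the action of its lifting group on the variables.

### 3.2 Orbit Width

**Definition 2.** For a permutation group $H$ on $V$, let $o(H)$ be its number of orbits on $V$, and let

$$\chi(H)=\max_{a,b,c\in V}\frac{\min\{|c^{H_a}|,\ |c^{H_b}|\}}{|c^{H_{ab}}|}.$$

The *orbit width* of $G$ at order $s$ is

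$$w_s(G)=\max_{|A|\le s}\max\{2,\ o(G_A),\ \chi(G_A)\},$$

where $A$ ranges over tuples of variables.

The width can be read off the orbits of $G$ on $(s+3)$-tuples. In entropy notation, $\log\chi(H)$ is the largest value of $\min\{I(c;a\mid b),I(c;b\mid a)\}$. If this minimum is at most $\epsilon$ for a given triple, then

$$I(a;b)\ge\min\{I(a;c),I(b;c)\}-\epsilon. \tag{2}$$

Indeed, if $I(c;b\mid a)\le\epsilon$, then $I(b;c)\le I(b;ac)\le I(a;b)+\epsilon$. The other case is symmetric.

**Example 1.** Let $G$ be an iterated wreath product of $d$ symmetric groups, acting on the leaves of a tree of depth $d$. Then $o(G_A)\le s(d+1)+1$ and $\chi(G_A)\le s+3$ for $|A|\le s$. Thus $S_n\wr S_n$ has bounded width, although it has $\binom{2n}{n}$ orbits on binary configurations.

**Example 2.** A regular group has $w_1=N$. The group $S_n\times S_n$ acting on a grid has few orbits on tuples, but $a=(1,2)$, $b=(2,1)$, $c=(1,1)$ give $\chi\ge n-1$. For $GL_n(2)$ acting on nonzero vectors, $c=a+b$ gives $\chi\ge N-1$.

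### 3.3 Width and the Cost of Inference

**Theorem 1.** *Fix $k$ and $q$. There are $s=O(k)$ and a deterministic algorithm that performs inference in every $G$-invariant $(k,q)$-model, for every $G$ and arbitrary evidence, in time*

$$N^{2^{O(\log^6w_s(G))}}\cdot\mathrm{poly}(\text{input length}).$$

In particular, inference takes polynomial time on any class of groups on which $w_s$ is bounded.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for each fixed $s$, every $G$ with $w_s(G)$ sufficiently large, and $2\le n\le w_s(G)^{c_0}$.*

1. *Each $n$-vertex graph can be mapped to a $G$-invariant $(s+5,s+9)$-model with hard evidence, so that $Z$ determines the number of proper 3-colorings and the MAP weight determines 3-colorability. The map and the decoding have circuits of size $N^{O(1)}$ that depend on $G$.*
2. *There are $k,q$ depending only on $s$, and a polynomial-time algorithm that builds from $G$ and $n$ a $G$-invariant $(k,q)$-model without evidence, whose partition function and MAP weight each decide $\mathrm{TILE}(n)$.*

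By the *non-uniform exponential time hypothesis* we mean the following circuit version of the hypothesis of [16]: for some $\delta>0$ and all large $n$, deciding 3-colorability of $n$-vertex graphs requires circuits of size $2^{\delta n}$.

**Corollary 1.**

1. *Assume this hypothesis. Let $\mathcal G$ be any class of permutation groups, and let $f(N)\ge\max\{2,\log\log N\}$. Inference with evidence on $\mathcal G$ takes time $2^{2^{f(N)^{O(1)}}}\cdot\mathrm{poly}(\text{input length})$ for all fixed $k,q$ if and only if $w_s(G)\le2^{f(N)^{O(1)}}$ on $\mathcal G$ for every fixed $s$.*
2. *Suppose that groups $G_n$ can be constructed in time $\mathrm{poly}(n)$ and satisfy $w_s(G_n)\ge n$ for some fixed $s$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, there are $k,q$ for which neither $Z$ nor the MAP weight of $G_n$-invariant models is computable in quasi-polynomial time, even without evidence.*

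*Proof.* In part 1, sufficiency is Theorem 1. Conversely, an algorithm with time $T(N)\cdot\mathrm{poly}(\text{input length})$ gives circuits of size $\mathrm{poly}(T(N),N)$ for 3-colorability on $\lfloor w_s^{c_0}\rfloor$ vertices. Hence $w_s^{c_0}=O(\log T(N)+\log N)$. In part 2, applying Theorem 2 to $G_{\lceil n^{1/c_0}\rceil}$ would decide $\mathrm{TILE}(n)$ in time $2^{\mathrm{polylog}\,n}$. ∎

## 4 Detecting Hierarchy in Groups of Small Width

Fix $k$. For $U\subseteq V$ and tuples $x,x'$ from $U$ of the same length at most $k$, write $x\equiv_Ux'$ if $xy$ and $x'y$ lie in the same $G$-orbit for every tuple $y$ from $V\setminus U$ with $|x|+|y|\le k$. Empty tuples are allowed. Let $t(U)$ be the number of equivalence classes.

**Theorem 3.** *There is $s=O(k)$ such that, for every $G$, one can compute in polynomial time an ordering of $V$ whose every prefix $U$ satisfies $t(U)\le2^{O(\log^6w_s(G))}$.*

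Throughout this section $w=w_s(G)$, $\omega=\log w\ge1$, and implied constants depend only on $k$. A subgroup of $G$ is *$j$-anchored* if it contains $G_A$ for a tuple $A$ of length at most $j$. In the proofs below, every subgroup called anchored is $j$-anchored, and every tuple has length at most $j$, for one $j=O(k)$ that does not depend on $s$. We take $s=2j+3$. An anchored subgroup then has at most $w$ orbits on $V$.

### 4.1 Orbits over Several Points

Let $H$ be anchored. Let $\Omega$ be the set of cells of an $H$-invariant partition of an $H$-invariant subset of $V$. This includes sets of points, viewed as singleton cells. The stabilizer of a cell contains the stabilizer of any of its points, so stabilizers of tuples from $\Omega$ are anchored.

**Lemma 3.** *For all $a,b,c\in\Omega$, we have $\min\{I(c;a\mid b),I(c;b\mid a)\}=O(\omega)$.*

*Proof.* First suppose that $a,b,c$ are points, and let $H\supseteq G_A$. The group $H_{abc}$ has at most $w^j$ orbits on $A^H$. By (1), some $A'\in A^H$ has $I(A';abc)\le j\omega$. Conditioning on $A'$ thus changes the entropy of each subtuple of $abc$ by at most $j\omega$. Since $H_{A'}=G_{A'}$ and $\chi(G_{A'})\le w$, the claim follows.

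For cells, choose points $a^*\in a$, $b^*\in b$, $c^*\in c$ in turn. Choose each in a largest orbit, within its cell, of the stabilizer of the three cells and the earlier points. That orbit fills at least $1/w$ of the cell. For any subtuple of the cells, replacing cells by their chosen points therefore raises the entropy by the sum of the logarithms of the cell sizes, up to an error $3\omega$. These logarithms cancel in both conditional informations, so the case of points applies. ∎

**Lemma 4.** *Let $x,y$ be nonempty tuples from $\Omega$, and let $c\in\Omega$.*

1. *$h(c\mid y)\ge\min_{b\in y}h(c\mid b)-O(\omega)$.*
2. *$I(x;y)\le|x|\max_{a\in x,\,b\in y}I(a;b)+O(\omega)$.*
3. *If $a,b$ lie in the same nontrivial component of the graph on $\Omega$ whose edges are the pairs with $I\ge\lambda$, then $I(a;b)\ge\lambda-O(\omega^2)$.*
4. *If $H$ is transitive on $\Omega$ and $\theta\ge0$, then the graph whose edges are the pairs with $h(b\mid a)\le\theta$ has components of size at most $2^{\theta+O(\omega^2)}$.*

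*Proof.* (1) Take two entries of $y$ and apply Lemma 3 to the stabilizer of the others. One of the two can be deleted while raising $h(c\mid y)$ by only $O(\omega)$. Repeat until one entry remains.

(2) Write $I(x;y)=\sum_i[h(x_i\mid x_{<i})-h(x_i\mid x_{<i}y)]$. By part 1, $h(x_i\mid x_{<i}y)\ge h(x_i\mid p)-O(\omega)$ for some entry $p$ of $x_{<i}y$. The $i$-th term is $O(\omega)$ if $p\in x_{<i}$, and at most $I(x_i;p)+O(\omega)$ if $p\in y$.

(3) If $a=b$, then $I(a;a)=h(a)\ge\lambda$. Otherwise a shortest path from $a$ to $b$ has length at most $w$, because the spheres around $a$ are $H_a$-invariant. Apply (2) at the midpoint of the path and recurse on both halves, as in Gromov's tree approximation [14]. There are $O(\omega)$ levels, each losing $O(\omega)$.

(4) Here $h(b\mid a)=\log|\Omega|-I(a;b)$. By part 3, the component of $a$ consists of at most $w$ orbits of $H_a$, each of size at most $2^{\theta+O(\omega^2)}$. ∎

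### 4.2 Normal Subgroups with a Small Quotient

Entropy estimates alone cannot exclude a dense invariant relation, such as an inner product, that distinguishes many tuples across a cut. We will see that such a relation forces a quotient group of small order to act on a large set. The next lemma rules this out.

**Lemma 5.** *Let $H$ be anchored and $K\trianglelefteq H$, with $|H/K|\le2^\beta$ and $\beta\ge2$. Put $\zeta=\omega^2+\log\beta$. Then $K$ has at most $2^{O(\zeta\log^2\beta)}$ orbits on $V$.*

*Proof.* Fix one of the at most $w$ orbits of $H$. Lift the chain of Lemma 2 from $H/K$ to $H$, and let $L<L'$ be consecutive terms. Let $\Omega$ be the set of $L$-orbits in the fixed orbit. The group $H/L$ is transitive on $\Omega$, and all $L'$-orbits on $\Omega$ have the same size $n$. The number of $K$-orbits in the fixed orbit is the product of these sizes along the chain. It suffices to prove $\log n=O(\zeta)$.

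*Abelian factors.* Let $\Delta\subseteq\Omega$ be an $L'$-orbit. The group $L'$ induces a regular abelian group on $\Delta$, so $d=a-b+c$ is well defined for $a,b,c\in\Delta$. The anchored group $H_\Delta$ preserves this operation. Computing entropies in $H_\Delta$, we have $h(d\mid abc)=0$.

For independent uniform $a,b,c$, each of the pairs $(d,a),(d,b),(d,c)$ is uniform on $\Delta^2$. By (1), some choice makes the information in all three pairs at most $\omega+2$. Lemma 4(1) now gives $\log n=O(\omega)$.

*Nonabelian factors.* Put $r=2C_0$. We first prove the following claim.

> If $\tau\in H/L$ has conjugacy class $\mathcal C$, then every orbit of $\langle\mathcal C\rangle$ on $\Omega$ has size at most $|\mathcal C|^{1/r}2^{O(\zeta)}$.

Let $C_1\omega$ bound the error in Lemma 4(1) for tuples of length at most $2r$. Define

$$\theta=\tfrac1r\log|\mathcal C|+C_1\omega,\qquad E=\{u\in\Omega:h(\tau u\mid u)>\theta\}.$$

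Suppose first that $|E|\ge|\Omega|/(2\beta)$. Draw $u_1,\dots,u_r$ independently from $E$. By (1), some outcome has both $I(\tau u_i;u_l)$ and $I(\tau u_i;\tau u_l)$ at most $\omega+\log(8r^2\beta)$ for all $i\ne l$.

An element $g\in H$ fixing all the $u_i$ sends $\tau u_i$ to $(g\tau g^{-1})u_i$. Therefore

$$h(\tau u_1,\dots,\tau u_r\mid u_1,\dots,u_r)\le\log|\mathcal C|.$$

By the chain rule, some $i$ satisfies

$$h(\tau u_i\mid u_1,\dots,u_r,\tau u_1,\dots,\tau u_{i-1})\le\tfrac1r\log|\mathcal C|.$$

Lemma 4(1) gives a conditioning entry $p$ with $h(\tau u_i\mid p)\le\theta$. Since $u_i\in E$, this entry is $u_l$ or $\tau u_l$ for some $l\ne i$. Hence $\log|\Omega|=h(\tau u_i\mid p)+I(\tau u_i;p)\le\theta+O(\zeta)$, and the claim holds.

Suppose instead that $|E|<|\Omega|/(2\beta)$. The components in Lemma 4(4) form an invariant partition of $\Omega$ into equal parts. The element $\tau$ fixes every component containing an element outside $E$. It therefore moves less than a fraction $1/(2\beta)$ of the components, and so does each of its conjugates. The group $\langle\mathcal C\rangle$ is generated by at most $\beta$ conjugates, so it fixes some component. Being normal, it fixes all of them. Lemma 4(4) completes the proof of the claim.

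Now $L'/L$ is a product of at most $\beta$ nonabelian simple groups, which $H$ permutes. Let $T$ be a factor that acts nontrivially on $\Omega$, and take $\tau\in T$ from Lemma 1. Its class in $H/L$ has size at most $\beta\mu(T)^{C_0}$. Since $T$ has an orbit of size at least $\mu(T)$, the claim gives

$$\mu(T)\le\mu(T)^{1/2}\,2^{O(\zeta)},$$

so $\mu(T)=2^{O(\zeta)}$.

The union $\mathcal S$ of these classes, over all such $T$, has size $2^{O(\zeta)}$. It is closed under conjugation and generates the action of $L'$ on $\Omega$. Thus $h(\tau u\mid u)\le\log|\mathcal S|$ for all $\tau\in\mathcal S$ and $u\in\Omega$. Lemma 4(4) gives $\log n=O(\zeta)$. ∎

### 4.3 The Cluster Tree

Let $\Lambda=C_2\lceil\omega\rceil^2$ for a sufficiently large integer constant $C_2$.

**Definition 3.** The *cluster tree* has root $V$. The children of a cluster $P$ with $|P|>1$ are the components of the graph on $P$ that joins $a,b$ when $I(a;b)\ge\Lambda$, with entropies computed in $G_P$.

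The construction is canonical, so $G$ permutes the clusters at each depth, and these are disjoint. Consequently $G_a\le G_P\le G_Q$ whenever $a\in P$ and $Q$ is an ancestor of $P$. In particular, $G_P$ is 1-anchored at every depth.

Call a tuple $x$ from $P$ and a tuple $y$ from $V$ *apart* if no child of $P$ meets both.

**Lemma 6.** *Every child is a proper subset of its parent, and the tree has depth at most $w$. There is $\kappa=O(\omega^2)$ such that, in $G_P$, tuples of length at most $2k$ that are apart satisfy $I(x;y)\le\kappa$.*

*Proof.* If the graph on $P$ were connected, Lemma 4(3) would give $I(a;b)>\omega$ for all $a,b\in P$, contradicting (1). The clusters containing $a$ thus form a strictly decreasing chain of $G_a$-invariant sets, which bounds the depth.

Let $a\in P$, and let $b$ lie outside the child containing $a$. The smallest cluster $Q$ containing both points contains $P$, and $I(a;b)<\Lambda$ in $G_Q$. Since $G_a\le G_P$, in $G_Q$ we have

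$$I(a;b)=I(aP;b)=I(P;b)+I(a;b\mid P).$$

The last term is $I(a;b)$ computed in $G_P$, so it too is below $\Lambda$. Now apply Lemma 4(2). ∎

### 4.4 Classes of Tuples across a Cut

Put $\eta=2^{-\kappa}/10$. A child of $P$ is *frequent* if its $G_P$-orbit has at least $k^2/\eta$ members, and *rare* otherwise. There are at most $wk^2/\eta$ rare children.

**Lemma 7.** *If $U$ is a cluster, or any union of frequent children of one cluster, then $t(U)\le2^{O(\omega^6)}$.*

*Proof.* Singletons are trivial. If $U$ is a cluster, put $P=D=U$ and $D'=V\setminus U$. In the second case, let $P$ be the parent, let $D$ be the union of all its frequent children, and put $D'=V$. Let $H=G_P$. Let $X$ and $Y$ be the sets of tuples of length at most $k$ from $D$ and $D'$, respectively, regarded as disjoint.

For fixed $x\in X$ and $y$ uniform in an $H$-orbit of $Y$, the probability that they are not apart is at most $\eta$. In the first case it is zero. In the second, each entry of $y$ lies in a given frequent child with probability at most $\eta/k^2$. By invariance, the same bound holds with $y$ fixed and $x$ random.

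*Step 1: an invariant equivalence relation.* Let $\mathrm{orb}(x,y)$ denote the $H$-orbit of $(x,y)$. For $x,x'$ in the same $H$-orbit, write $x\approx x'$ if $\mathrm{orb}(x,y)=\mathrm{orb}(x',y)$ for every $y\in Y$ apart from both. Consider the pseudometric

$$d(x,x')=\max_O\Pr_{y\in O}\big[\mathrm{orb}(x,y)\ne\mathrm{orb}(x',y)\big],$$

where $O$ ranges over the $H$-orbits of $Y$.

If $x\approx x'$, then $d(x,x')\le2\eta$. Otherwise some $y$ apart from both distinguishes them, and so does its entire $H_{xx'}$-orbit. Lemma 6 then gives $d(x,x')\ge2^{-\kappa}=10\eta$. This gap makes $\approx$ an $H$-invariant equivalence relation. Define $\approx$ on $Y$ symmetrically, and let $M\ge2$ be the total number of classes in $X$ and $Y$.

*Step 2: classes are easy to distinguish.* For classes $[x],[y]$, let $\varphi([x],[y])$ be the most common value of $\mathrm{orb}$ on their product, with ties broken by a fixed order. This function is $H$-invariant.

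Draw $x,y$ independently from two orbits, and then draw $x'\in[x]$ and $y'\in[y]$. Each of $(x,y),(x',y),(x',y')$ is uniform on the product of the orbits. With probability at least $1-3\eta$ all three pairs are apart, and then

$$\mathrm{orb}(x,y)=\mathrm{orb}(x',y)=\mathrm{orb}(x',y').$$

Given the classes, the first and last values are independent and identically distributed. It follows that $\mathrm{orb}(x,y)\ne\varphi([x],[y])$ with probability at most $3\eta$. By invariance, this remains true with either $x$ or $y$ fixed.

Combining this with Step 1, any two distinct classes in one orbit of $X$ are distinguished by $\varphi(\cdot,[y])$ for at least a fraction $4\eta$ of the tuples $y$ in some orbit of $Y$. The same holds with $X$ and $Y$ exchanged.

*Step 3: the group acting on classes is small.* We use Babai's distinguishing-set argument [1]. Draw $\lceil\eta^{-1}\log M\rceil$ tuples from each of the at most $2(k+1)w^k$ orbits of $X$ and $Y$. A given pair of classes from one orbit remains undistinguished with probability less than $M^{-2}$, so some sample distinguishes all such pairs. By invariance of $\varphi$, an element of $H$ that fixes the sampled classes fixes every class. The kernel $K$ of the action on classes therefore satisfies

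$$|H/K|\le2^\beta,\qquad\beta=2^{O(\omega^2)}\log^2M.$$

*Step 4: there are few classes.* For every tuple $z$ of length less than $k$, the group $H_z$ is anchored and has the normal subgroup $K_z$ of index at most $2^\beta$. Applying Lemma 5 one coordinate at a time bounds the number of $K$-orbits on tuples of length at most $k$. Every class is a union of $K$-orbits, so

$$\log M=O\big((\omega^2+\log\log M)^3\big).$$

This implies $\log M=O(\omega^6)$.

Finally, tuples from $U$ belong to $X$, tuples from $V\setminus U$ belong to $Y$, and the two kinds are always apart. Thus $x\approx x'$ implies $x\equiv_Ux'$ for tuples from $U$, and $t(U)\le M$. ∎

*Proof of Theorem 3.* The cluster tree can be computed in polynomial time by enumerating $G$-orbits of triples $(P,a,b)$. Order its leaves by any depth-first traversal.

Follow the path from the root to the first point after a proper prefix $U$. Each cluster on this path contributes to $U$ some rare children and one union of frequent children. Hence $U$ is a disjoint union of $p\le w(1+wk^2/\eta)$ pieces covered by Lemma 7. Let $t_0$ be the bound from that lemma, which also covers $U=V$.

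Label a tuple from $U$ by the piece containing each entry and by the class of its subtuple in each piece. Two tuples with the same label are $\equiv_U$-equivalent. Indeed, we can replace their subtuples one piece at a time, since all other entries lie outside the piece being replaced. Therefore $t(U)\le(k+1)(pt_0)^k=2^{O(\omega^6)}$. ∎

## 5 Lifted Exact Inference

*Proof of Theorem 1.* Take the ordering $v_1,\dots,v_N$ of Theorem 3, with prefixes $U_i$, and let $t=\max_it(U_i)$. The relations $\equiv_{U_i}$ can be computed from the orbits on $k$-tuples.

The *histogram* of an assignment to $U_i$ records, for each class of $\equiv_{U_i}$ and each pattern of states, the number of increasing tuples in that class that carry that pattern. There are at most $(N^k+1)^{tq^k}$ histograms.

Put $v=v_{i+1}$, and suppose that $x\equiv_{U_i}x'$. By definition, $x\equiv_{U_{i+1}}x'$. If $|x|<k$, then also $xv\equiv_{U_{i+1}}x'v$, and for increasing tuples $\psi_{xv}=\psi_{x'v}$. The current histogram and the state of $v$ therefore determine both the next histogram and the product of all factors whose last variable is $v$.

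For each reachable histogram, store the total weight of the partial assignments that produce it. Extend by each state of $v$, multiply by the new factors and by $e_v$, and merge equal histograms. After $N$ steps, the stored weights sum to $Z$.

Replacing sums by maxima and keeping back pointers gives a MAP assignment. Marginals are ratios of partition functions with additional hard evidence. All numbers have polynomial bit length, and the running time is $N^{O(t)}\cdot\mathrm{poly}(\text{input length})$. ∎

## 6 Beyond Small Width: Hardness of Lifted Inference

### 6.1 Subdivided Cliques inside an Orbit

Let $R$ be a set of triples of distinct points. A graph $F$ with vertices in $V$ is *tagged by $R$* if each edge $e$ has a *tag* $c_e\in V\setminus V(F)$ with the following property: $e$ is the unique unordered pair $\{a,b\}\subseteq V(F)$ for which $(a,b,c_e)\in R$ or $(b,a,c_e)\in R$. Distinct edges then have distinct tags.

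**Lemma 8.** *There are absolute constants $c_1>0$ and $\ell_0$ such that, if $w=w_s(G)$ is sufficiently large, one of the following holds.*

- *(I) Some $G_A$ with $|A|\le s+3$ has at least $w^{1/20}$ orbits on $V$.*
- *(II) Some $G_A$ with $|A|\le s+1$ has an orbit $R$ of triples, avoiding $A$, that tags a subdivision of a complete graph on at least $w^{c_1}$ vertices, with paths of length at most $\ell_0$.*

*The tuple $A$, and in case (II) the orbit $R$, can be found in polynomial time.*

*Proof.* Assume that (I) fails, and put $\omega=\log w$ and $\nu=\omega/20$. Then $\chi(H)=w$ for some $H=G_A$ with $|A|\le s$. Choose $a,b,c$ with $I(c;a\mid b)\ge\omega$ and $I(c;b\mid a)\ge\omega$. By (1), there is $a'\in a^{H_b}$ with $I(a';ac\mid b)\le\nu$. Since $I(a;b)=I(a';b)$, the chain rule gives

$$\rho:=I(a;b\mid a')=I(a';b\mid a).$$

We will find a stabilizer and a triple $(u,v,z)$ for which

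$$I(z;u\mid v),\quad I(z;v\mid u),\quad I(uv;z)-I(u;v)\ \ge\ \omega/5. \t{3}$$

These inequalities force the three points to be distinct and not fixed by the stabilizer.

Put $D=2^{\omega/20}$. We will sample points of the orbit of $u$ independently with probability $D2^{-h(u\mid v)}$, and points of the orbit of $v$ with probability $D2^{-h(v\mid u)}$. If the orbits coincide, the probabilities agree and we sample once. By (3), both probabilities are at most $D2^{-\omega/5}$. Let $m$ be the expected number of sampled points, and let $m'$ be the expected number of sampled pairs in the orbit of $(u,v)$. We will also arrange that

$$1\le m\le2^{11\omega},\qquad m'\ge2^{\omega/25}m. \tag{4}$$

*Case $\rho<\omega/4$.* Use $H_{a'}$ and $(u,v,z)=(a,b,c)$. In terms of $H$,

$$\begin{aligned}
I(c;a\mid ba')&\ge I(c;a\mid b)-I(c;a'\mid b)\ge\omega-\nu,\\
I(c;b\mid aa')&\ge I(c;b\mid a)-I(bc;a'\mid a)\ge\omega-\rho-\nu,\\
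I(ab;c\mid a')-I(a;b\mid a')&\ge I(c;a\mid ba')-\rho\ge\omega-\nu-\rho.
\end{aligned}$$

This proves (3). Moreover $D\le m\le2D2^\rho$ and $m'=D^22^\rho$, which gives (4).

*Case $\rho\ge\omega/4$.* Use $H$ and $(u,v,z)=(a,a',b)$. The first two quantities in (3) equal $\rho$. The third is at least $\rho-\nu\ge\omega/5$, because $I(aa';b)=I(a';b)+\rho$ and $I(a;a')\le I(a';b)+\nu$.

In this case we restrict the sampling to a ball. Put $\delta=h(a'\mid a)$, and let $B_i$ be the ball of radius $i$ around $a$ in the undirected graph defined by the orbit of $(a,a')$. Inequality (2), with $\epsilon=\omega$, shows that every $p\in B_{1024}$ has $h(p\mid a)\le\delta+10\omega$. Thus $|B_{1024}|\le2^{\delta+10\omega+\nu}$, whereas $|B_1|\ge2^\delta$. Some $1\le i<1024$ therefore satisfies $|B_{i+1}|\le2^{\omega/100}|B_i|$. Sampling only in $B_{i+1}$ gives $m=D2^{-\delta}|B_{i+1}|$ and $m'\ge D^22^{-\delta}|B_i|$, which proves (4).

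*Extracting the graph.* In either case, let $R$ be the orbit of $(u,v,z)$, and compute entropies in the chosen stabilizer. For every pair in the orbit of $(u,v)$, fix a third point that completes it to a member of $R$. Call a sampled pair *good* if this point is not sampled and completes no other unordered pair of sampled points.

Condition on a given pair being sampled. Its third point is sampled with probability at most $D2^{-\omega/5}$. The expected number of competing pairs that share one point with it is at most

$$2D\big(2^{-I(z;v\mid u)}+2^{-I(z;u\mid v)}\big)\le4D2^{-\omega/5}.$$

The expected number of competing pairs disjoint from it is at most

$$D^22^{h(uv\mid z)-h(u\mid v)-h(v\mid u)}=D^22^{I(u;v)-I(uv;z)}\le D^22^{-\omega/5}.$$

For large $w$, the pair is thus good with probability at least $1/2$. The good pairs form a graph $F$ on the sample that is tagged by $R$ and has at least $m'/4$ edges in expectation.

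Let $\varepsilon=1/1000$. Since $\mathbb E|V(F)|^2\le2m^2$, we have $\mathbb E|V(F)|^{1+\varepsilon}\le2m^{1+\varepsilon}$. By (4), some sample satisfies

$$|E(F)|>w^{1/50}|V(F)|^{1+\varepsilon}.$$

This graph has a subgraph of minimum degree at least $w^{1/50}|V(F)|^\varepsilon$, which has at least $w^{1/50}$ vertices. Dvořák's theorem supplies the subdivision, and subgraphs of tagged graphs are tagged.

The choices of $A$ and $R$ use only orbit sizes of tuples of bounded length, so they can be made by exhaustive search. ∎

### 6.2 Hardness with Evidence

*Proof of Theorem 2(1).* Let $J$ be the input graph, and take $A$ from Lemma 8, with repeated entries removed. The states are three colors, the symbols *off*, $=$ and $\ne$, and one *pin* state for each entry of $A$. Clamp the points of $A$ to their pin states. Every variable not mentioned below is clamped to *off*.

In case (I), leave unobserved one point $v_i$ in each of $n$ distinct $G_A$-orbits outside $A$. For each edge $ij$ of $J$, place a $0/1$ factor on every tuple in the $G$-orbit of $(A,v_i,v_j)$. It vanishes exactly when the initial entries carry the pin states and the last two carry the same color. When the unobserved variables are all colored, only the tuple $(A,v_i,v_j)$ can activate this factor.

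In case (II), embed a subdivision of $J$ in the tagged graph and leave its vertices unobserved. Along each path, clamp the last tag to $\ne$ and the other tags to $=$. For $(a,b,c)\in R$, place a $0/1$ factor on every tuple in the $G$-orbit of $(A,a,b,c)$. It vanishes exactly when the pin states are present, the next two entries carry colors, and the last entry names a relation that those colors violate. By the definition of a tag, each clamped tag constrains only its own edge.

In both cases, the surviving configurations in which every unobserved variable is colored correspond bijectively to proper 3-colorings of $J$. Multiplying factors with the same scope gives a $G$-invariant model of the stated arity.

Finally, give every variable a unary factor equal to $M=q^N+1$ on colors and 1 on other states. If there are $n'$ unobserved variables, the number of colorings is $\lfloor Z/M^{n'}\rfloor$, and the MAP weight is $M^{n'}$ exactly when a coloring exists. The embedding can be hard-wired for each $G$, and everything else takes polynomial time. ∎

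### 6.3 Hardness without Evidence

Without evidence, the configuration must choose the embedding itself, and invariant factors must verify it. This is possible because the paths in Lemma 8 have bounded length.

*Proof of Theorem 2(2).* A *count condition* requires $N_i(\sigma)=n_i$, where $N_i(\sigma)$ counts the tuples of a fixed length whose $G$-orbit and states have a prescribed property. For a bounded number of such conditions, the penalty

$$\Pi(\sigma)=\sum_i\big(N_i(\sigma)-n_i\big)^2$$

is a $G$-invariant sum of terms of bounded arity. Thus $W(\sigma)=(q^N+1)^{-\Pi(\sigma)}$ defines an invariant model. The conditions can all be met if and only if its MAP weight is 1, which holds if and only if $Z\ge1$.

We first require that each pin state occur once and that the pinned tuple lie in $A^G$. By symmetry, we may then assume that this tuple is $A$.

In case (I), index $n^2$ orbits of $G_A$ outside $A$ by the positions of the square. Require all their points to carry tiles. Forbid incompatible tiles in orbits at adjacent positions, and forbid any tile except the corner tile in the corner orbits. These conditions can be met exactly when $\mathrm{TILE}(n)$ has a solution.

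In case (II), states mark points as *index nodes*, *tile nodes* carrying a tile, *wires*, *labeled tags*, or *off*. A *link* of type $T$ from $y_0$ to $y_\ell$ is a sequence

$$y_0,c_1,y_1,\dots,c_\ell,y_\ell,\qquad2\le\ell\le2\ell_0.$$

Its ends are nodes, its other $y_i$ are wires, $c_i$ has label $(T,\ell,i)$, and $R$ contains $(y_{i-1},y_i,c_i)$ or $(y_i,y_{i-1},c_i)$. *Row* and *column* links go from tile nodes to index nodes. *Order* and *successor* links join index nodes. Impose the following conditions.

1. There are $n$ index nodes and $n^2$ tile nodes. Exactly one index node is marked *first* and one *last*.
2. There are $n^2$ row links, no two with the same start, and likewise for column links. No two tile nodes share both row and column.
3. There are $\binom n2$ order links, no two with the same ends, forming no directed cycle of length at most three. None enters *first* or leaves *last*.
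4. There are $n-1$ successor links, no two with the same ends. If one goes from $y$ to $y'$, then $y\ne y'$, no order link goes from $y'$ to $y$, and no path of two order links goes from $y$ to $y'$.
5. No tile nodes at adjacent positions carry incompatible tiles, and no corner position carries a tile other than the corner tile.

Each requirement prescribes the number of occurrences of a pattern of bounded size. Conditions 1–4 make the index nodes a linear order with its successor relation, and identify the tile nodes with pairs of indices. A configuration with zero penalty therefore gives a valid tiling.

Conversely, a valid tiling determines a multigraph with at most $5n^2$ nodes and links in total. For $c_0$ small enough, $5n^2\le w^{c_1}$. After each link is subdivided once, this multigraph embeds in the complete graph of Lemma 8. Label the corresponding paths and tags, and turn all other unpinned points off. Each tag joins only the ends of its own edge, so no unintended link appears and the penalty is zero.

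Only $A$ and $R$ are needed to write down the model, so the construction takes deterministic polynomial time. ∎

## 7 Conclusion

Orbit width measures how much a symmetry group alone can do for exact inference with evidence in bounded-arity models. Small width forces a hierarchy that a histogram algorithm can exploit. Large width produces many orbits or a tagged subdivided clique, and either one supports hard invariant models. Under the non-uniform exponential time hypothesis, and taking all fixed arities together, these bounds agree up to a quasi-polynomial in the exponent for every class of finite permutation groups. Efficient lifted inference under a group of polynomially large width, such as the renaming group of a binary predicate, must then draw on further properties of the model.

Two questions remain open. The first is whether the bound $2^{O(\log^6w)}$ in Theorem 3 can be replaced by $w^{O(1)}$. Under the same hypothesis, this would characterize quasi-polynomial-time inference by polylogarithmic width. The second is whether a single order $s$ suffices for every arity.
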